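# Noise Does Not Erase Non-Robust Features, It Can Create Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-robust features are usually pictured as faint signals, which suggests that they cannot survive added noise. We determine how far this is true for arbitrary data in $\mathbb R^d$ observed through Gaussian noise of standard deviation $\sigma$. There are two thresholds. Below $\ell_2$ radius $\sigma d^{-1/4}$, some robust classifier is always nearly optimal. At a radius larger by a polylogarithmic factor, the label can be almost perfectly predictable while no feature is robustly useful. The Bayes classifier itself is guaranteed to be robust only up to the radius $\frac12\sigma\log d/\sqrt d$, and the constant $\frac12$ is exact. Slightly randomizing the noise level doubles this radius, and no additive noise density of the same magnitude does better.

## 1 Introduction

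Ilyas et al. [Ily+19] attribute adversarial examples to *non-robust features*: functions of the input that predict the label but can be reversed by a small perturbation. In their Gaussian model these features are directions of low variance. They also suggest, in their Appendix A, that added noise should harm such features the most.

Within that model the suggestion is correct. Suppose that the classes are $\mathcal N(\pm\mu,\Sigma)$ with $\Sigma\succeq\sigma^2I$. Under perturbations of norm $\varepsilon$, the Bayes classifier has error at most $\Phi(-\|\Sigma^{-1/2}\mu\|+\varepsilon/\sigma)$, in any dimension. If this held in general, adding noise would robustify a dataset, a task for which Ilyas et al. use an adversarially trained network. We therefore ask how fragile the useful features can be when the data has a noise floor $\sigma$ in every direction. Our answer is:

> *In high dimension, perturbations far below the noise floor can defeat every useful feature, and the noise itself can be the cause.*

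We separate two questions.

1. **When are non-robust features needed (Section 3)?** They are never needed at radii $o(\sigma d^{-1/4})$, and this exponent is optimal. We construct data that can be classified robustly at radius $\sigma d^{1/4}$. After Gaussian noise is added, the label remains predictable, but no feature is robustly useful at radius $3\sigma d^{-1/4}\log^4d$.

2. **When are non-robust features used (Section 4)?** Standard training can rely on them even when they are not needed. We find the radius at which this begins, including its leading constant, both for Gaussian noise and for the best additive noise.

The table gives the radius up to which vanishing Bayes error on the noisy data guarantees vanishing robust error. "Jittered" noise is Gaussian noise whose level varies by a relative amount $1/\log d$ between samples.

| Noise | For some classifier | For the Bayes classifier |
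|---|---|---|
| Gaussian | $\sigma d^{-1/4+o(1)}$ | $(\frac12+o(1))\,\sigma\log d/\sqrt d$ |
| Jittered | $\sigma(\log d)^{-1/2+o(1)}$ | $(1+o(1))\,\sigma\log d/\sqrt d$, optimal among noises |

## 2 The Noisy Features Model

**Setup.** A clean pair $(c,y)\in\mathbb R^d\times\{\pm1\}$ is drawn from an arbitrary distribution $\mathcal D$. We observe $x=c+z$, where $z\sim\nu$ is independent noise, and write $\mathcal D*\nu$ for the law of $(x,y)$. Expectations refer to this law unless stated otherwise. Norms are Euclidean, and asymptotics are as $d\to\infty$.

**Useful and robust features.** Following [Ily+19], the usefulness and robust usefulness of a feature $f:\mathbb R^d\to\mathbb R$ are
$$\rho(f)=\mathbb E[yf(x)],\qquad \gamma_\varepsilon(f)=\mathbb E\Big[\inf_{\|\delta\|\le\varepsilon}yf(x+\delta)\Big].$$
We allow all Borel $f$ with $\mathbb Ef^2\le1$, which includes their normalized features.

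**Classification.** The robust error of a Borel classifier $C$ is
$$\mathrm{Err}_\varepsilon(C)=\Pr\big[C(x+\delta)\ne y\text{ for some }\|\delta\|\le\varepsilon\big].$$
With unlimited data and capacity, robust training minimizes $\mathrm{Err}_\varepsilon$. Standard training returns the Bayes classifier $C^*=\operatorname{sgn}\eta$, where $\eta(x)=\mathbb E[y\mid x]$. Its standard error is denoted $\mathrm{Err}^*$.

**Noise.** For $0\le\theta\le1/2$, let $\nu_\theta$ be the law of $\sigma Sg$, where $g\sim\mathcal N(0,I)$ and $S$ is independent and uniform on $[1-\theta,1]$. Put
$$B=\min\{\sqrt d,\,1/\theta\}.$$
This number measures how easily a small change in the noise level can be detected. *Gaussian* noise has $\theta=0$ and $B=\sqrt d$. *Jittered* noise has $\theta=1/\log d$ and $B=\log d$. In both cases the median of $\|z\|$ is at most $\sigma\sqrt d$.

**Remark.** We treat the noise as part of the data, so the adversary acts after it has been drawn. In randomized smoothing, by contrast, the classifier draws fresh noise after the attack.

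## 3 When Non-Robust Features Are Needed

### 3.1 Robust features suffice at small radii

Extra noise of variance $o(\sigma^2/B)$ is statistically invisible. Smoothing the Bayes classifier at that scale therefore costs almost no accuracy.

**Theorem 1 (Robust features suffice).** *For every $\mathcal D$, $\theta\in[0,1/2]$ and $\varepsilon>0$, some classifier $C$ satisfies, on $\mathcal D*\nu_\theta$,*
$$\mathrm{Err}_\varepsilon(C)\le\mathrm{Err}^*+3\,(B\varepsilon^2/\sigma^2)^{1/3}.$$

### 3.2 Noise can leave only non-robust features

For Gaussian noise, Theorem 1 stops at $\sigma d^{-1/4}$, whereas two Gaussian classes suggest a radius of order $\sigma$. The loss is unavoidable.

**Theorem 2 (Only non-robust features remain).** *Let $\varepsilon=3\sigma d^{-1/4}\log^4d$. For large $d$ there are a distribution $\mathcal D$ with balanced labels and a number $\beta\le d^{-\Omega(1)}$ such that:*

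1. *On the clean distribution $\mathcal D$, some classifier has robust error at most $\beta$ at radius $\sigma d^{1/4}$.*
2. *With Gaussian noise, $\mathrm{Err}^*\le\beta$. In particular, $\rho(C^*)\ge1-2\beta$.*
3. *With Gaussian noise, every feature has $\gamma_\varepsilon(f)\le\sqrt\beta$, and every classifier has $\mathrm{Err}_\varepsilon(C)\ge(1-\beta)/2$.*

*For jittered noise, items 2 and 3 hold for another $\mathcal D$, with $\beta=o(1)$ and $\varepsilon=\sigma(\log d)^{-1/2+o(1)}$.*

We describe the construction, ignoring logarithms. Split the coordinates into $\sqrt d$ blocks of length $\sqrt d$, and distribute the label among them by secret sharing. Each share is encoded so that it is readable if the noise in its block is slightly smaller than usual, and hidden if the noise is slightly larger.

We choose the sharing scheme so that the readable shares typically determine the label, but about $d^{1/4}$ of them are critical for recovering it. The noise norm in a block fluctuates by about $\sigma$. A few critical blocks thus lie within $\sigma d^{-1/4}$ of their thresholds, and pushing them across erases the label.

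The proof couples the two classes within distance $2\varepsilon$, except with probability $\beta$. At that radius, one attack turns almost every input into a typical input of the other class. The attack transfers to every accurate classifier. Relabeling its outputs, as in the experiment of [Ily+19, Section 3.2], reproduces the data distribution up to total variation $\beta$.

## 4 When Non-Robust Features Are Used

We now turn to the classifier that standard training selects.

**(1) Stability of the Bayes classifier.** The following bound requires no assumption on the clean data.

**Theorem 3 (Stability).** *For every $\mathcal D$, $\theta\in[0,1/\log d]$ and $\varepsilon>0$, the function $\Delta(x)=\sup_{\|\delta\|\le\varepsilon}|\eta(x+\delta)-\eta(x)|$ satisfies, on $\mathcal D*\nu_\theta$,*
$$\mathbb E\Delta=O\Big(\frac1{\log d}+e^{\varepsilon\sqrt d/\sigma}\,\frac{B\log^{10}d}{d}\Big),\qquad \mathrm{Err}_\varepsilon(C^*)\le2\,\mathrm{Err}^*+\mathbb E\Delta .$$
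*The implied constant is absolute. In particular, at $\varepsilon=\kappa\sigma\log d/\sqrt d$ with $\kappa$ fixed, $\mathbb E\Delta=o(1)$ for Gaussian noise if $\kappa<1/2$, and for jittered noise if $\kappa<1$.*

**(2) Failure just above the threshold.** Both constants are exact, and the second is optimal over all noise densities.

**Theorem 4 (Instability).** *Let $\varepsilon=\kappa\sigma\log d/\sqrt d$ with $\kappa$ fixed. Suppose that either*

- *$\nu$ is Gaussian noise and $\kappa>1/2$, or*
- *$\nu$ has a density, $\Pr[\|z\|\le\sigma\sqrt d]\ge1/2$, and $\kappa>1$.*

*For any radius $R$ there is a distribution $\mathcal D$ with balanced labels such that a linear classifier has $\mathrm{Err}_R=o(1)$, while every Bayes classifier of $\mathcal D*\nu$ has $\mathrm{Err}_\varepsilon=1-o(1)$. Both statements hold whether test inputs come from $\mathcal D*\nu$ or from $\mathcal D$.*

**Discussion.** A perturbation of norm $\varepsilon$ can multiply the posterior weight of an unlikely explanation of $x$ by about $e^{\varepsilon\sqrt d/\sigma}$. The proof of Theorem 3 shows that, at most inputs, the explanations that a perturbation can amplify have total weight at most about $B/d$. The threshold is therefore $\varepsilon\sqrt d/\sigma\approx\log(d/B)$. Theorem 4 attains it by scattering many rare subpopulations of each class through the other.

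## 5 Related Work

**Robustness of Bayes classifiers.** The closest work is that of Richardson and Weiss [RW20]. They prove robustness for separated Gaussian mixtures with matched covariance spectra as the noise vanishes. They prove vulnerability when one class has a direction of vanishing variance. Dobriban et al. [DHHR20] relate added noise to robust classification for two Gaussian classes. Our upper bounds cover all distributions, and our examples have the same noise floor in both classes. Pal and Sulam [PSu23] study the standard risk after noise-augmented training and smoothing. Tsilivis et al. [TSK22] seek robustified datasets by optimization.

**Regularity of Gaussian convolutions.** The usual estimate that the score has norm of order $\sqrt d/\sigma$ (cf. [PW16]) gives stability only at radii $o(\sigma/\sqrt d)$. Our comparison of nearby noise levels follows Dytso et al. [Dyt+16], who use it to study phase transitions of the estimation error. Controlling posterior fluctuations through a convex log-partition function is familiar from overlap concentration [Bar19]. Theorem 1 is a short combination of the noise-level comparison with randomized smoothing [Lec+19, CRK19, Sal+19]. Theorems 2–4 are the main contributions.

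**Ingredients of the constructions.** Theorem 2 uses wiretap coding [Wyn75], secret sharing [Sha79, BL88], and the recursive majorities of varying arity of Mossel and O'Donnell [MO03]. It bounds robust error by a coupling, as in [BCM19]. Codes have been used before to make robust classification computationally hard [DNV19]; our obstruction is information-theoretic. The covering in Theorem 4 resembles Nazarov's random polytopes [Naz03] and arguments about interpolated label noise [PSa23].

## 6 Conclusion

Gaussian noise makes non-robust features unnecessary only below radius about $\sigma d^{-1/4}$. It prevents the Bayes classifier from using them only below $\frac12\sigma\log d/\sqrt d$. Randomizing the noise level almost removes the first limitation, but no choice of noise density improves the second by more than a factor of two. A general method for robustifying a dataset must therefore do more than add independent noise.

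These are worst-case statements about populations. The constructions use exponentially many points, and we make no claim that image data resembles them. A factor of $\log^4d$ remains between Theorems 1 and 2.

## Appendix A: Proofs

### A.1 Setup

By scaling, we take $\sigma=1$. We assume that $d$ is large, put $\ell=\log d$, and write $\mathbb B(r)$ for the open ball of radius $r$ about the origin. Other notation is local to each subsection.

**Lemma 1 (Nearby noise levels).** *Let $\theta\in[0,1/2]$ and $z\sim\nu_\theta$.*

*(a) $\mathrm{TV}(\nu_\theta*\mathcal N(0,\tau^2I),\nu_\theta)\le2B\tau^2$.*

*(b) If $|t|\le1/(10\sqrt d)$, the law $\nu'$ of $(1+t)z$ satisfies $\mathrm{TV}(\nu',\nu_\theta)=O(B|t|)$ and $\chi^2(\nu'\|\nu_\theta)\le1$.*

*Proof.* The two operations replace $S$ by $S'=\sqrt{S^2+\tau^2}$ and $S'=(1+t)S$, respectively. Given $S$, we are comparing isotropic Gaussians with some variance ratio $1+a$.

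In (a), $0\le a\le4\tau^2$, and the KL divergence is $\frac d2(a-\log(1+a))\le da^2/4$. Pinsker's inequality gives $\mathrm{TV}\le2\sqrt d\,\tau^2$. In (b), $|a|\le3|t|$, and $\chi^2=(1-a^2)^{-d/2}-1$ is both $O(dt^2)$ and at most $1$. Hence $\mathrm{TV}=O(\sqrt d|t|)$. By convexity, these bounds survive averaging over $S$.

If $\theta>0$, the total variation is also at most that between $S'$ and $S$. In (b) this is $O(|t|/\theta)$. In (a) it is at most $\tau^2/\theta$, since $S'$ has density at least $1/\theta$ on $[1-\theta+\tau^2,1]$. ∎

### A.2 Proof of Theorem 1

Let $F(x)=\mathbb E_{g'}C^*(x+\tau g')$, with $g'$ standard Gaussian. Then $|F|\le1$. Also $\nabla F(x)=\tau^{-1}\mathbb E[g'C^*(x+\tau g')]$, so $F$ is $1/\tau$-Lipschitz. By Lemma 1(a),
$$\gamma_\varepsilon(F)\ge\rho(F)-\varepsilon/\tau\ge1-2\,\mathrm{Err}^*-4B\tau^2-\varepsilon/\tau .$$
For $b$ uniform on $[-1,1]$, the mean robust error of $\operatorname{sgn}(F-b)$ is $(1-\gamma_\varepsilon(F))/2$. Take $\tau=(\varepsilon/B)^{1/3}$ and fix a value of $b$ that does at least as well as the mean. ∎

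### A.3 Proof of Theorem 2

#### A.3.1 A fragile majority tree

Let $k_1$ be a large odd integer, let $k_{j+1}$ be the least odd integer at least $4\sqrt{k_j}$, and put $L=\lceil\log_2\log_2k_1\rceil$. Consider the tree of height $L$ whose nodes at height $j$ are majority gates with $k_j$ children. It has $K=k_1\cdots k_L$ leaves. A node *accepts* a set of leaves if it outputs $1$ on the indicator of that set.

Suppose that the leaves are i.i.d. Each is *on* with probability $1/2$ and *weak* with probability at least $1/k_1$, and every weak leaf is on. Call a node *fragile* if it accepts the set of on leaves, but rejects that set after the removal of some single weak leaf.

**Lemma 2.** *(a) $K=O(k_1^2\log^5k_1)$.*

*(b) The root accepts the on leaves with probability $1/2$, and is fragile with probability at least $1/40$.*

*(c) If a set contains each leaf independently with probability $1/2-\omega$, the root accepts it with probability at least $1/2-\omega\sqrt K$.*

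*Proof.* (a) Every $k_j$ is at least $16$, so $k_{j+1}\le5\sqrt{k_j}$. By induction, $k_j\le25\,k_1^{2^{1-j}}$. Thus $K\le25^Lk_1^2=O(k_1^2\log^5k_1)$, and also $k_L\le100$.

(b) By symmetry, every node accepts with probability $1/2$. Let $a_j$ be the probability that a node at height $j$ is fragile, so that $a_0\ge1/k_1$. A node with $k_j=2h-1$ children is fragile exactly when precisely $h$ children accept and at least one of them is fragile. If $a_{j-1}\ge1/k_j$, then
$$a_j=\binom{2h}{h}4^{-h}\big(1-(1-2a_{j-1})^h\big)\ge\frac{1-e^{-1}}{2\sqrt h}\ge\frac1{4\sqrt{k_j}}\ge\frac1{k_{j+1}} .$$
Induction gives $a_L\ge1/(4\sqrt{k_L})\ge1/40$.

(c) For a majority of $k=2h-1$ independent bits of mean $p$, the acceptance probability has derivative $k\binom{2h-2}{h-1}(p(1-p))^{h-1}\le\sqrt k$. Apply this at each height. ∎

#### A.3.2 The distribution

**Parameters.** Let $k_1$ be the least odd integer at least $d^{1/4}\ell^{-7/2}$. Take $M=\lceil\ell\rceil$ trees and join them by a top gate that accepts if at least $(\frac12-\frac1{80})M$ trees accept. Give each of the $MK$ leaves a block of $n=\lfloor d/(MK)\rfloor$ coordinates. By Lemma 2(a),
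$$K=O(\sqrt d/\ell^2),\qquad n=\Omega(\ell\sqrt d),\qquad K/n=O(\ell^{-3}).$$
The remaining coordinates of $c$ are zero and play no role.

**Noise radii.** The Gaussian noise in block $i$ can be written as $R_iU_i$, where $U_i$ is uniform in the unit ball of $\mathbb R^n$ and $R_i^2\sim\chi^2_{n+2}$ is independent of it. This holds because the first $n$ coordinates of a uniform point on the unit sphere of $\mathbb R^{n+2}$ are uniform in the ball.

The density of $R_i-\sqrt n$ converges uniformly to that of $\mathcal N(0,1/2)$, whose maximum $1/\sqrt\pi$ lies in $(1/2,1)$. Let $r=\sqrt n+o(1)$ be the median of $R_i$, and put $r_-=rd^{-7/n}$. Call leaf $i$

- *on* if $R_i\le r$,
- *weak* if $r-2/k_1<R_i\le r$,
- *clear* if $R_i\le r_-$.

A leaf is weak with probability at least $1/k_1$. It is clear with probability $1/2-\omega$, where $\omega\le r-r_-=O(\ell/\sqrt n)$. In particular, $\omega\sqrt K=o(1)$.

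**Shares.** Fix a prime $q\in[d,2d]$ and assign a uniform label $y\in\{\pm1\}\subset\mathbb F_q$ to the top gate. A gate with integer threshold $h$ and value $v$ draws a uniform polynomial of degree less than $h$ with constant term $v$. Its $j$-th child receives the value of this polynomial at $j$. Let $s_i$ be the value that reaches leaf $i$.

This is the standard scheme of [Sha79, BL88]. The shares on a set of leaves accepted by the top gate determine $y$. The shares on a rejected set are jointly independent of $y$.

**Codebooks.** Choose a large integer $N$ and a side length $W\ge4n^{3/2}$ such that
$$N\operatorname{vol}\mathbb B(r)=d^4W^n,$$
where volumes are $n$-dimensional. For each $s\in\mathbb F_q$, independently draw a codebook of $N$ uniform points in $[0,W]^n$. Block $c_i$ of the clean input is a uniform word from codebook $s_i$, chosen independently across blocks. This defines $\mathcal D$ for each choice of codebooks. We first average over that choice.

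#### A.3.3 The label can be decoded

Given $s_i$, the other codebooks are independent of $x_i$. The probability that one of their words lies within $r_-$ of $x_i$ is therefore at most
$$qN\operatorname{vol}\mathbb B(r_-)/W^n=qd^{-3}.$$
With probability at least $1-2/d$, this happens in no block.

Let a block report a share when exactly one codebook has a word within $r_-$ of $x_i$. On the event above, no block reports a wrong share, and every clear block reports its own. By Lemma 2(c), each tree accepts the clear leaves with probability $1/2-o(1)$. By Hoeffding's inequality, the top gate accepts them with probability $1-e^{-\Omega(M)}$. Thus the average of $\mathrm{Err}^*$ is at most $d^{-\Omega(1)}$.

The same union bound applies with $c_i$ in place of $x_i$. So, with probability at least $1-2/d$, nearest-codeword decoding recovers all shares from every perturbation of $c$ of norm less than $r_-/2$. Since $r_-/2>d^{1/4}$, this gives item 1 on average.

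#### A.3.4 A small attack erases the label

Fix $r'\in[r,2\sqrt n]$. Let $p_{s,r'}$ be the density of a uniform word from codebook $s$ plus $r'U_i$. Its average $\bar p_{r'}$ over codebooks does not depend on $s$. At each point, its variance is at most
$$\frac1{N\operatorname{vol}\mathbb B(r')\,W^n}\le\frac1{d^4W^{2n}} .$$
Both densities vanish outside a cube of side $W+4\sqrt n$. Hence
$$\mathbb E\|p_{s,r'}-\bar p_{r'}\|_1\le d^{-2}(1+4\sqrt n/W)^n\le e/d^2.\tag{1}$$

In each fragile tree, select one weak leaf whose removal makes the tree reject, using a rule that depends only on the radii. In the selected blocks, replace the noise $R_iU_i$ by $rU_i$. The resulting input $x'$ satisfies
$$\|x'-x\|\le2\sqrt M/k_1\le\varepsilon .$$

Let $I$ be the set of leaves that are on and were not selected. The trees accept $I$ independently, each with probability at most $\frac12-\frac1{40}$. So, except with probability $d^{-\Omega(1)}$, the top gate rejects $I$ and all radii are at most $2\sqrt n$.

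Condition on radii with these two properties. The radii are independent of the shares, the codebooks and the $U_i$. Given the shares and codebooks, the blocks of $x'$ are independent, and each block $i\notin I$ has density $p_{s_i,r_i'}$ for some $r_i'\in[r,2\sqrt n]$. Replace these densities by $\bar p_{r_i'}$. By (1), the average cost in total variation is $O(1/d)$. The new law depends on the shares only through $(s_i)_{i\in I}$, so it is the same for both labels.

Writing $P'_\pm$ for the law of $x'$ given $y=\pm1$, we conclude that $\mathbb E\,\mathrm{TV}(P_+',P_-')\le d^{-\Omega(1)}$. Now fix codebooks for which the sum of this distance and the two errors in A.3.3 is at most its mean. Call that mean $\beta$. Items 1 and 2 follow.

For item 3, couple the pairs $(x_+,x_+')$ and $(x_-,x_-')$ from the two classes so that $x_+'=x_-'$ outside an event $E$ of probability at most $\beta$. Outside $E$, the closed $\varepsilon$-balls around $x_+$ and $x_-$ intersect. Every classifier then errs robustly on at least one of the two points, so $\mathrm{Err}_\varepsilon\ge(1-\beta)/2$. Likewise,
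$$2\gamma_\varepsilon(f)\le\mathbb E\big[(f(x_+)-f(x_-))\mathbf 1_E\big]\le\sqrt\beta\,\sqrt{4\,\mathbb Ef^2}\le2\sqrt\beta .$$

#### A.3.5 Jittered noise

Apply the construction in dimension $d'=\lfloor\ell^2/\log\ell\rfloor$ and pad it with zeros. Given $S$, the first $d'$ noise coordinates are within total variation $O(\theta\sqrt{d'})=o(1)$ of a standard Gaussian, by the computation in Lemma 1(b). They can thus be coupled to equal, with probability $1-o(1)$, a standard Gaussian vector independent of all other noise coordinates.

Use the same decoder, and run the attack when the coupling succeeds. Both the Bayes error and $\mathrm{TV}(P'_+,P'_-)$ are $o(1)$. The radius is $3(d')^{-1/4}\log^4d'=\ell^{-1/2+o(1)}$. ∎

### A.4 Proof of Theorem 3

We may assume $\varepsilon\le\ell/\sqrt d$, since otherwise the bound on $\mathbb E\Delta$ is trivial. Note that $S^2\ge1/2$.

#### A.4.1 The posterior

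Let $p$ be the density of $x$. Write $\mathbb E_x$ and $\Pr_x$ for the posterior of $(c,y,S)$, defined at every $x$ by Bayes' formula. Set
$$\xi=\frac{x-c}{S^2},\qquad m(x)=\mathbb E_x\xi=-\nabla\log p(x),\qquad u=\xi-m,\qquad\Lambda_x(v)=\log\mathbb E_xe^{\langle v,u\rangle}.$$
The function $\Lambda_x$ is convex and nonnegative, and vanishes at $0$. Unconditionally, $\xi=g/S$.

The posterior at $x+\delta$ is the posterior at $x$ reweighted by
$$\exp\big(-\langle\delta,\xi\rangle-\|\delta\|^2/(2S^2)\big),\tag{2}$$
and the $\mathbb E_x$-mean of this weight is $p(x+\delta)/p(x)$. In particular,
$$\Lambda_x(-\delta)\le\log p(x+\delta)-\log p(x)+\langle\delta,m\rangle+\|\delta\|^2.\tag{3}$$

Put $s=4\ell^5/d$ and define
$$G(x)=\mathbb E_x\big[\Lambda_x(s\xi)+\Lambda_x(-s\xi)\big].$$
This measures how the posterior responds to a rescaling of the noise. We show that it is usually small, and then that it controls all perturbation directions at once.

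**Lemma 3.** $\mathbb EG=O(s^2dB)=O(B\ell^{10}/d)$.

*Proof.* Since $s\xi$ lies on the segment from $0$ to $2sz$, we have $\Lambda_x(\pm s\xi)\le\Lambda_x(\pm2sz)$. Adding (3) for $\delta=\pm2sz$ gives
$$\mathbb EG\le8s^2d+\mathbb E\int_0^{2s}\big(J(t)-J(-t)\big)\,dt,\tag{4}$$
where
$$J(t)=\frac{d}{dt}\log p\big(c+(1+t)z\big)=\frac{H(c,(1+t)z)}{1+t},\qquad H(c,z)=-\langle z,m(c+z)\rangle .$$

We have $|H|\le(\|z\|^2+\|m\|^2)/2$, and Jensen's inequality gives $\mathbb Ee^{\|m\|^2/8}\le\mathbb Ee^{\|\xi\|^2/8}$. By Cauchy–Schwarz,
$$\mathbb Ee^{|H|/8}\le\mathbb Ee^{\|g\|^2/4}=2^{d/2}.$$
Consequently $\mathbb E|H|=O(d)$, and $H\mathbf 1\{|H|>10d\}$ has $L^2$ norm $e^{-\Omega(d)}$.

Now replace $z$ by $(1+t)z$, where $|t|\le2s$, and apply Lemma 1(b). By the total variation bound, the mean of $H\mathbf 1\{|H|\le10d\}$ changes by $O(dB|t|)$. By the $\chi^2$ bound and Cauchy–Schwarz, the remaining part of $H$ still has $L^1$ norm $e^{-\Omega(d)}$. Therefore
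$$\mathbb EJ(t)=\mathbb EH+O(dB|t|)+O(e^{-\Omega(d)}).$$
Substituting into (4) proves the lemma. ∎

Jensen's inequality and convexity give
$$\Lambda_x(-sm)\le G(x),\qquad \mathbb E_x\Lambda_x(su/2)\le\tfrac12\mathbb E_x\Lambda_x(s\xi)+\tfrac12\Lambda_x(-sm)\le G(x).\tag{5}$$

#### A.4.2 Little posterior mass can be amplified

**Lemma 4.** *For every $x$ and every $\|\delta\|\le\varepsilon$,*
$$\Pr\nolimits_x\big[-\langle\delta,u\rangle>1/\ell\big]\le G(x)+1/d .$$

*Proof.* Call the event $A$ and its posterior probability $w$. We may assume $w\ge1/d$. The vector $\bar u=\mathbb E_x[u\mid A]$ satisfies $\|\bar u\|\ge1/(\ell\varepsilon)\ge\sqrt d/\ell^2$. Restricting the expectation to $A$ and applying Jensen's inequality,
$$\Lambda_x(s\bar u/2)\ge\log w+s\|\bar u\|^2/2\ge-\ell+2\ell\ge1 .$$
By (5), nonnegativity and convexity,
$$G(x)\ge w\,\mathbb E_x[\Lambda_x(su/2)\mid A]\ge w\,\Lambda_x(s\bar u/2)\ge w.\qquad∎$$

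#### A.4.3 The amplification is bounded

The exact constant requires $\|u\|\le(1+o(1))\sqrt d$ with overwhelming posterior probability at most inputs. Let $E$ be the event $\|u\|>(1+4/\ell)\sqrt d$.

**Lemma 5.** $\mathbb E\big[e^{\varepsilon\|u\|}\mathbf 1_E\mathbf 1\{G\le1\}\big]\le1/d$.

*Proof.* We have $\|u\|^2\le\|\xi\|^2-2\langle m,u\rangle$. So on $E$, either $\|\xi\|^2>(1+4/\ell)d$ or $-\langle m,u\rangle>2d/\ell$.

Since $S\ge1-1/\ell$, the first alternative forces $\|g\|^2>(1+1/\ell)d$. This has probability at most $e^{-d/(8\ell^2)}$. By Markov's inequality and (5), the second alternative has posterior probability at most $e^{G(x)-2sd/\ell}=e^{G(x)-8\ell^4}$. Thus $\Pr[E,\,G\le1]\le e^{-\ell^4}$.

On the other hand, Cauchy–Schwarz, Jensen's inequality and Gaussian concentration give
$$\mathbb Ee^{2\varepsilon\|u\|}\le\mathbb Ee^{4\varepsilon\|\xi\|}\le\mathbb Ee^{8\varepsilon\|g\|}\le e^{8\varepsilon\sqrt d+32\varepsilon^2}\le2d^8 .$$
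One more application of Cauchy–Schwarz finishes the proof. ∎

#### A.4.4 Combining the bounds

Fix $x$ and $\|\delta\|\le\varepsilon$, and put $a=-\langle\delta,u\rangle$. Let $Z$ be the weight (2), normalized to have $\mathbb E_xZ=1$. Since $\mathbb E_xa=0$, Jensen's inequality gives $Z\le e^{a+\varepsilon^2}$. Hence
$$|\eta(x+\delta)-\eta(x)|\le2\,\mathbb E_x(Z-1)_+\le O(1/\ell)+3\,\mathbb E_x\big[e^a\mathbf 1\{a>1/\ell\}\big].$$
Outside $E$ we have $a\le\varepsilon\sqrt d+4$. Lemma 4 therefore yields a bound that does not depend on $\delta$:
$$\Delta(x)\le O(1/\ell)+3e^{\varepsilon\sqrt d+4}\big(G(x)+1/d\big)+3\,\mathbb E_x\big[e^{\varepsilon\|u\|}\mathbf 1_E\big].$$
Use this when $G(x)\le1$, and use $\Delta(x)\le2\le2G(x)$ otherwise. Lemmas 3 and 5 give the stated bound on $\mathbb E\Delta$.

Finally, if $|\eta(x)|>\Delta(x)$, then $C^*$ is constant on the $\varepsilon$-ball around $x$, and its conditional robust error is $(1-|\eta(x)|)/2$. Otherwise that error is at most $1\le1-|\eta(x)|+\Delta(x)$. Since $\mathbb E(1-|\eta|)=2\,\mathrm{Err}^*$, the second inequality follows. ∎

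### A.5 Proof of Theorem 4

Let $\psi$ be the density of $\nu$. Constants in this subsection may depend on $\kappa$.

#### A.5.1 A level set with a large neighborhood

For $t>0$, let $v(t)$ be the volume of $\{\psi\ge t\}\cap\mathbb B(\sqrt d)$. Let $A_t$ be the support of Lebesgue measure restricted to this set. Then $A_t$ is compact, $\operatorname{vol}A_t\ge v(t)$, and every ball centered in $A_t$ meets $\{\psi\ge t\}$ in positive volume.

**Lemma 6.** *For some $t>0$, we have $\Gamma:=t\operatorname{vol}(A_t+\mathbb B(\varepsilon))\ge d^{\Omega(1)}$.*

*Proof.* Since $\operatorname{vol}A_t\le\operatorname{vol}\mathbb B(\sqrt d)$, the Brunn–Minkowski inequality gives
$$\operatorname{vol}(A_t+\mathbb B(\varepsilon))\ge(1+\varepsilon/\sqrt d)^d\,v(t)=(1-o(1))\,d^\kappa v(t).\tag{6}$$

For Gaussian noise, take $t=(2\pi e)^{-d/2}$. Then $v(t)=\operatorname{vol}\mathbb B(\sqrt d)$, and Stirling's formula gives $tv(t)\sim(\pi d)^{-1/2}$. This suffices when $\kappa>1/2$.

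For general noise, put $t_0=1/(4\operatorname{vol}\mathbb B(\sqrt d))$ and $t_1=d/\operatorname{vol}\mathbb B(\varepsilon)$. If $v(t_1)>0$, then $A_{t_1}$ is nonempty and $t=t_1$ gives $\Gamma\ge d$. Otherwise,
$$\frac12\le\nu(\mathbb B(\sqrt d))=\int_0^{t_1}v(t)\,dt\le\frac14+\int_{t_0}^{t_1}tv(t)\,\frac{dt}t .$$
As $\log(t_1/t_0)=\log(4d)+d\log(\sqrt d/\varepsilon)\le2d\ell$, some $t$ has $tv(t)\ge1/(8d\ell)$. By (6), this suffices when $\kappa>1$. ∎

#### A.5.2 The distribution

Fix this $t$ and put $\beta=\Gamma^{-1/2}$. Let $Q$ be a cube of volume $V$ centered at $Te_1$, and let $a_1,\dots,a_N\in Q$, where $N=\lfloor\beta tV/2\rfloor$. Draw $y$ uniformly. With probability $1-\beta$, draw $c$ uniformly from $yQ$. With probability $\beta$, draw it uniformly from the points $-ya_j$. We choose $V$, then the positions of the $a_j$ within the cube, and finally $T$.

**Covering.** Call $x\in Q$ *covered* if $x\in a_j+A_t+\mathbb B(\varepsilon)$ for some $j$. Take the $a_j$ independent and uniform in $Q$. For large $V$, a point at distance more than $\sqrt d+\varepsilon$ from the boundary is uncovered with probability
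$$\big(1-\Gamma/(tV)\big)^N\le e^{-\beta\Gamma/3}=o(1).$$
Choose $V$ so large that the boundary layer is an $o(1)$ fraction of $Q$, and that adding the noise changes the uniform law on $Q$ by $o(1)$ in total variation. Then fix positions for which a $1-o(1)$ fraction of $Q$ is covered.

**The attack.** The class densities of $\mathcal D*\nu$ satisfy
$$p_-(w)\ge\frac\beta N\max_j\psi(w-a_j),\qquad p_+(w)\le\frac1V+\frac\beta N\sum_j\psi(w+a_j).$$
If $x$ is covered, then $p_-\ge\beta t/N\ge2/V$ on a subset of $x+\mathbb B(\varepsilon)$ of positive volume. In coordinates attached to $Q$, this subset can be chosen independently of $T$.

As $T\to\infty$, the integral of the last sum over $Q+\mathbb B(\varepsilon)$ tends to zero. So, for each covered $x$ and all large $T$, we have $p_->p_+$ on a subset of $x+\mathbb B(\varepsilon)$ of positive volume. Every Bayes classifier outputs $-1$ almost everywhere on that subset. By dominated convergence, any sufficiently large $T$ works for a $1-o(1)$ fraction of $Q$.

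The positive class is within $\beta+o(1)$ of uniform on $Q$ in total variation, both before and after noise. The same argument applies to the negative class on $-Q$ once that cube is covered by the sets $-a_j+A_t+\mathbb B(\varepsilon)$. The covering estimate holds for these sets too, so we may fix the positions to satisfy both requirements. Hence every Bayes classifier has $\mathrm{Err}_\varepsilon=1-o(1)$ on both $\mathcal D$ and $\mathcal D*\nu$.

For large $T$, the linear classifier $\operatorname{sgn}(x_1)$ has $\mathrm{Err}_R\le\beta+o(1)$ on both distributions. ∎
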